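# The Sample Complexity of Estimating Bisimulation Metrics Through Model-Independent Random Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Precup and Knight [1] proposed to estimate the bisimulation metric of a Markov decision process by drawing functional expressions at random and reporting the largest difference they exhibit. They asked how many samples this takes. We answer the question for $n$-state processes with fixed actions and fixed discount $c$, when the law of the sample does not depend on the process. Consider distances above a threshold $\delta$ that is at most a small constant times $c^{\log^*n}$ and satisfies $\log(1/\delta)=o(\log n/\log\log n)$. The best approximation factor attainable with $N$ samples is then $n^{1+o(1)}/\sqrt{\log N}$, for all $2\le N\le e^{n^2}$. Additive error $\epsilon\le n^{-6}$ takes $(1/\epsilon)^{\Theta(n^2)}$ samples. Finally, let $H\approx\log_{1/c}(1/\delta)$ satisfy $\log^*n\ll H\le n^{o(1)}$. We give a sampler that runs in almost linear time and has factor $n^{(1/2+o(1))H}$, and we show that no sampler with $\exp(n^{o(1)})$ modal subexpressions achieves a better exponent.

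## 1 Introduction

Bisimulation metrics make probabilistic bisimilarity [2] quantitative. They have two descriptions. One is a fixed point built from the Kantorovich metric [4–6]. The other is logical: the distance between two states is the largest difference in the values that a functional expression assigns to them [3, 4].

Ferns, Precup and Knight [1] established the logical description for Markov decision processes (MDPs) and derived a Monte Carlo method from it. One draws expressions $f_1,\dots,f_N$ and estimates the distance $\rho(x,y)$ by

$$\hat\rho(x,y)=\max_{1\le i\le N}|f_i(x)-f_i(y)|. \tag{1}$$

No transportation problem has to be solved, the estimate never exceeds the true distance, and the same expressions can be used on any model. They proved convergence as $N\to\infty$ [1, Prop. 2]. They left open which expressions to use, which measure to put on them and, above all, how large $N$ must be.

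A measure tailored to the model can encode the answer, since it may be concentrated on the functions $\rho(\cdot,y)$. We therefore study *model-independent* sampling: the law of the sample may depend on the number $n$ of states and on the required precision, but not on the rewards or transitions. The discount $c$ and the action set are fixed. We prove the following.

1. On distances of at least $\delta$, the best approximation factor with $2\le N\le e^{n^2}$ samples is $n^{1+o(1)}/\sqrt{\log N}$ (Theorem 2). This assumes $\delta\le c^{\log^*n+2}/5000$ and $\log(1/\delta)=o(\log n/\log\log n)$. The little-$o$ cannot be replaced by a big-$O$ (Proposition 2).
2. For additive error $\epsilon\le c^{\log^*n+2}/5000$, the number of samples needed lies between $e^{\Omega(n^2)}$ and $(1/\epsilon)^{O(n^2)}$. It is $(1/\epsilon)^{\Theta(n^2)}$ when $\epsilon\le n^{-6}$ (Theorem 3). At that precision, up to the constant in the exponent, the best strategy is to guess the entire model.
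3. Let $H\approx\log_{1/c}(1/\delta)$ and assume $\log^*n\ll H\le n^{o(1)}$. An explicit sampler with $O(H^2\log^2n)$ modal subexpressions has factor $n^{(1/2+o(1))H}$. This exponent is optimal even among samplers with $\exp(n^{o(1)})$ modal subexpressions (Theorem 4).

The lower bounds in the first two items use only that expressions are 1-Lipschitz for $\rho$. They therefore survive any enlargement of the grammar that keeps (1) an underestimate, including the addition of Bellman operators suggested in [1].

Section 2 fixes notation and collects standard facts. Section 3 concerns the number of samples, and Section 4 the cost of evaluating them. Section 5 discusses earlier work and open questions.

## 2 Background

Fix a finite action set $A$ and a discount $c\in(0,1)$. Implied constants may depend on both, and $n$ is always taken sufficiently large. Logarithms are natural unless a base is shown. We write $\log^*n$ for the number of applications of $\log_2$ needed to bring $n$ down to at most 1.

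### 2.1 Bisimulation Metrics

An MDP consists of a finite state set $S$, transition distributions $P_a(s)$ on $S$, and rewards $r_a(s)\in[0,1]$, for $a\in A$ and $s\in S$. We write $P(f)$ for the expectation of $f$ under $P$, and $\mathrm{TV}$ for total variation distance.

For a pseudometric $d$, the Kantorovich distance $\mathfrak K(d)(P,Q)$ is the least expectation of $d$ under a coupling of $P$ and $Q$. By duality it is also the largest value of $P(f)-Q(f)$ over functions $f$ that are 1-Lipschitz for $d$.

**Definition 1.** Put $\rho_0=0$ and

$$\rho_{k+1}(x,y)=\max_{a\in A}\big[(1-c)|r_a(x)-r_a(y)|+c\,\mathfrak K(\rho_k)(P_a(x),P_a(y))\big].$$

The *bisimulation metric* is $\rho=\lim_k\rho_k$.

It is the fixed point of this recursion, and it satisfies $\rho\le1$ and $\rho_k\le\rho\le\rho_k+c^k$ [5, 6]. States of different MDPs are compared in the disjoint union. Thus $\rho$ is a single pseudometric on the states of all MDPs.

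**Lemma 1.** *For $0<\eta\le1$ there is a set $Z$ of states of $n$-state MDPs, with $\log|Z|=O(n^2\log(2/\eta))$, such that every state of every MDP with at most $n$ states is within distance $\eta$ of $Z$.*

*Proof.* Pad each MDP to the state set $\{1,\dots,n\}$, and let $\eta'=(1-c)\eta$. Round each reward, and each transition distribution in the $\ell_1$ norm, to a fixed $\eta'$-net. This leaves at most $(3/\eta')^{|A|n(n+1)}$ MDPs. The largest distance $e$ between a state and its rounded copy satisfies $e\le(1-c)\eta'+c(e+\eta')$, so $e\le\eta$. □

### 2.2 Functional Expressions

**Definition 2.** A *connective* is a map $G:[0,1]^m\to[0,1]$, $m\ge0$, that is 1-Lipschitz for the maximum norm. *Expressions* are generated by

$$f::=G(f_1,\dots,f_m)\mid\langle a\rangle f .$$

Connectives are interpreted pointwise, and $\langle a\rangle f(s)=(1-c)r_a(s)+cP_a(s)(f)$.

The family $\mathcal F_c$ of [1] uses the connectives $0$, $1-u$, $\max(u,v)$ and $\min(u+q,1)$. (The factor $1-c$ is missing from Definition 15 there, but is used in the proofs.) By the lattice form of the Stone–Weierstrass theorem, combinations of these four approximate every connective uniformly. Our expressions therefore lie in the closure $\overline{\mathcal F_c}$, from which [1] samples. By structural induction, every expression is 1-Lipschitz for $\rho$.

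The following is Corollary 4 of [1].

**Theorem 1.** *For all states $x,y$, we have $\rho(x,y)=\sup_f|f(x)-f(y)|$, where $f$ ranges over expressions.*

**Lemma 2.** *Let $Z$ be as in Lemma 1, and let $\varphi:Z\to\mathbb R$ be 1-Lipschitz. There is an expression $f$ such that*

$$|f(x)-f(y)|\ge|\varphi(x')-\varphi(y')|-3\eta$$

*whenever $x',y'\in Z$, $\rho(x,x')\le\eta$ and $\rho(y,y')\le\eta$.*

*Proof.* After adding a constant, $\varphi$ takes values in $[0,1]$. For $z,z'\in Z$, Theorem 1 gives an expression $h_{zz'}$ with $h_{zz'}(z)-h_{zz'}(z')\ge\rho(z,z')-\eta$. Let $f$ be the truncation to $[0,1]$ of

$$\min_{z'}\max_z\big(\varphi(z')+h_{zz'}-h_{zz'}(z')\big).$$

Then $\varphi-\eta\le f\le\varphi$ on $Z$. Passing from $x',y'$ to $x,y$ loses at most $2\eta$. □

### 2.3 Probabilistic Tools

We use three standard facts.

- *Bounded differences* [13]. Let $F$ be a function of independent variables such that changing the $i$th changes $F$ by at most $\ell_i$. Then $\Pr[|F-\mathbb EF|>t]\le2\exp(-2t^2/\sum_i\ell_i^2)$.
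- *Random signs.* For independent uniform signs $\sigma_z$ and a real vector $\alpha$, we have $\Pr[\sum_z\sigma_z\alpha_z\ge\|\alpha\|_2/2]\ge3/32$. This follows from the Paley–Zygmund inequality and symmetry.
- *Correlated sampling* [14]. One can draw a point from each distribution on a finite set simultaneously, so that the points drawn from $P$ and $Q$ differ with probability between $\mathrm{TV}(P,Q)$ and $2\,\mathrm{TV}(P,Q)$.

## 3 How Many Expressions Must Be Sampled?

**Definition 3.** A *sampler* is a random tuple $(f_1,\dots,f_N)$ of expressions, not necessarily independent, whose law does not depend on the MDP. Its estimate is (1). It has *factor $D$ at $(n,\delta)$* if

$$\Pr[\hat\rho(x,y)\ge\rho(x,y)/D]\ge2/3$$

for every MDP with at most $n$ states and every pair of its states with $\rho(x,y)\ge\delta$.

Let $D(n,\delta,N)$ be the infimum of the factors attainable with $N$ expressions. Let $N(n,\epsilon)$ be the least $N$ for which some sampler satisfies $\Pr[\hat\rho(x,y)\ge\rho(x,y)-\epsilon]\ge2/3$ for every pair of states of every MDP with at most $n$ states.

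The *horizon* $H=H(\delta)$ is the least integer with $c^H\le\delta/4$. We also put

$$\delta_n=c^{\log^*n+2}/5000 .$$

**Theorem 2.** *Let $\delta=\delta(n)\le\delta_n$ satisfy $\log(1/\delta)=o(\log n/\log\log n)$. Then, uniformly for $2\le N\le e^{n^2}$,*

$$D(n,\delta,N)=\frac{n^{1+o(1)}}{\sqrt{\log N}} .$$

**Theorem 3.** *If $0<\epsilon\le\delta_n$, then $e^{\Omega(n^2)}\le N(n,\epsilon)\le(1/\epsilon)^{O(n^2)}$. If $0<\epsilon\le n^{-6}$, then $N(n,\epsilon)=(1/\epsilon)^{\Theta(n^2)}$.*

Both upper bounds are attained by independent, identically distributed samples. The lower bounds use MDPs in which all actions behave alike.

### 3.1 Lower Bounds

For a distribution $\mu$ on states already constructed, let $[\mu]$ be a new state with reward zero that moves according to $\mu$ under every action. For a list $L$ of states, $[L]$ refers to the uniform distribution on $L$. Thus $\rho([\mu],[\nu])=c\,\mathfrak K(\rho)(\mu,\nu)$. If distinct points in the union of the supports have distances in $[s',s]$, then

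$$cs'\,\mathrm{TV}(\mu,\nu)\le\rho([\mu],[\nu])\le cs\,\mathrm{TV}(\mu,\nu). \tag{2}$$

**Lemma 3.** *Consider a random MDP with at most $n$ states and two marked states $x,y$. Suppose that $\rho(x,y)\ge d\ge\delta$ with probability at least $0.9$. Suppose also that every fixed tuple that a sampler can produce gives $\hat\rho(x,y)\le\eta$ with probability at least $3/4$. Then any factor $D$ of that sampler at $(n,\delta)$ satisfies $D\ge d/\eta$.*

*Proof.* Draw the MDP and the sample independently. The event $\hat\rho\ge d/D$ has probability at least $0.6$, so it meets the event $\hat\rho\le\eta$. □

**Lemma 4.** *For each $q\ge2$ there are $s\in[c^{\log^*q},1]$ and an MDP with at most $3q$ states, $q$ of which have pairwise distances in $[s/510,s]$.*

*Proof.* We build layers of $p_j^2$ states, where $p_j$ is a power of 4. Layer 0 has $p_0=16$ and consists of absorbing states with rewards $0,1/255,\dots,1$.

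Identify layer $j$ with the plane over the field of order $p_j$. Layer $j+1$ contains the state $[L]$ for each graph $L$ of a polynomial of degree less than $\sqrt{p_j}$. Hence $p_{j+1}^2=p_j^{\sqrt{p_j}}$, which gives $\sqrt{p_{j+1}}\ge2^{\sqrt{p_j}}$.

The uniform distributions on two distinct graphs have total variation distance at least $1-p_j^{-1/2}$, and $\prod_j(1-p_j^{-1/2})\ge1/2$. By (2), distances in layer $j$ lie in $[c^j/510,c^j]$.

Stop at the first layer with at least $q$ states, and keep $q$ of them. Its index is at most $\log^*q$, and the earlier layers have at most $2q$ states in all. □

For the rest of this section put $q=\lfloor n/10\rfloor$. Apply Lemma 4 with $2q$ in place of $q$, and name the resulting states $t_{j,0},t_{j,1}$ for $1\le j\le q$. For a $p\times q$ binary matrix $X$, define row states and a root by

$$u_i=[t_{1,X_{i1}},\dots,t_{q,X_{iq}}],\qquad z(X)=[u_1,\dots,u_p].$$

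Two properties follow from (2).

- **(Z1)** Changing one entry of $X$ moves $z(X)$ by at most $c^2s/(pq)$.
- **(Z2)** If every row of $X$ differs from every row of $Y$ in at least $q/4$ places, then $\rho(z(X),z(Y))\ge c^2s/2040\ge2\delta_n$.

**Proposition 1.** *If $\delta\le2\delta_n$, then $D(n,\delta,N)\ge q/\big(2040\sqrt{\log(8N)}\big)$ for every $N\ge1$.*

*Proof.* Let $X,Y$ be independent uniform $q\times q$ matrices. The MDP containing $z(X)$ and $z(Y)$ has at most $8q+2\le n$ states. The hypothesis of (Z2) fails with probability at most $2q^2e^{-q/8}=o(1)$.

For a fixed expression $f$, the difference $f(z(X))-f(z(Y))$ has mean zero and is a function of $2q^2$ independent bits. By (Z1) and bounded differences,

$$\Pr\big[|f(z(X))-f(z(Y))|>\lambda c^2s/q\big]\le2e^{-\lambda^2}.$$

Take $\lambda=\sqrt{\log(8N)}$, sum over the $N$ expressions, and apply Lemma 3. □

For small errors we use a family on which the distance is bilinear.

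**Lemma 5.** *There are states $x_u,y_v$, indexed by $u,v\in[0,1]^{q\times q}$, such that each pair $x_u,y_v$ lies in an MDP with at most $n$ states and*

$$\rho(x_u,y_v)=\psi(u)+\psi(v)-\kappa\langle u,v\rangle,\qquad\kappa=2c^3(1-c)/q^5,$$

*for an affine function $\psi$.*

*Proof.* Let $\tau=(1-c)/q$. Take absorbing states $g_0,\dots,g_q$ with rewards $j\tau/q$, and put $e_j=[g_j]$. Index rows by $1\le i\le q$ and columns by $0\le j<q$. Let $J_i,J_i'$ be independent variables in $\{0,\dots,q\}$ with

$$\Pr[J_i\le j]=U_{ij}:=\frac{j+u_{ij}}q,\qquad\Pr[J_i'\le j]=V_{ij}:=\frac{j+v_{ij}}q .$$

The state $x^i$ has reward $i/q$ and moves to $e_{J_i}$. The state $y^i$ has reward $i/q$ and moves surely to a state of reward zero, which then moves to $g_{J_i'}$. A coupling with a point mass is unique, so

$$\rho(x^i,y^i)=\frac{c^2\tau}q\,\mathbb E|J_i-J_i'|=\frac{c^2\tau}q\sum_j(U_{ij}+V_{ij}-2U_{ij}V_{ij})\le\tau .$$

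For $i\ne i'$ the rewards give $\rho(x^i,y^{i'})\ge\tau$. Hence the diagonal coupling is optimal for $x_u=[x^1,\dots,x^q]$ and $y_v=[y^1,\dots,y^q]$. This gives $\rho(x_u,y_v)=(c/q)\sum_i\rho(x^i,y^i)$, which has the stated form. The construction uses $5q+4$ states. □

*Proof (Theorem 3).* For the upper bound, take $Z$ from Lemma 1 with $\eta=\epsilon/5$. Choose $z\in Z$ uniformly and apply Lemma 2 to $\varphi=\rho(\cdot,z)$. With probability at least $1/|Z|$ we have $\rho(z,y)\le\eta$, and then $|f(x)-f(y)|\ge\rho(x,y)-5\eta$. So $2|Z|$ independent samples suffice.

If $\epsilon\le\delta_n$, a sampler with additive error $\epsilon$ has factor 2 at $(n,2\delta_n)$. Proposition 1 then gives $N\ge e^{\Omega(n^2)}$.

Now let $\epsilon\le n^{-6}$. For an expression $f$, put

$$E_f=\{(u,v):f(x_u)-f(y_v)\ge\rho(x_u,y_v)-\epsilon\}.$$

Suppose $(u,v),(u',v')\in E_f$. Adding the two inequalities and using the Lipschitz property gives

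$$\rho(x_u,y_v)+\rho(x_{u'},y_{v'})-2\epsilon\le\rho(x_u,y_{v'})+\rho(x_{u'},y_v).$$

By Lemma 5, this says $\langle u-u',v-v'\rangle\ge-2\epsilon/\kappa$. If $u+v=u'+v'$, it follows that $\|u-u'\|_2^2\le2\epsilon/\kappa$.

Thus, for each value of $u+v\in[0,2]^{q\times q}$, the possible $u$ lie in a cube of side $\sqrt{2\epsilon/\kappa}$. Since $1/\kappa=O(n^5)$,

$$\operatorname{vol}(E_f)\le(8\epsilon/\kappa)^{q^2/2}\le\epsilon^{q^2/14}.$$

A sampler succeeds on $(x_u,y_v)$ only if $(u,v)$ lies in some $E_{f_i}$ or $E_{1-f_i}$. Averaging over uniform $(u,v)$ gives $2N\epsilon^{q^2/14}\ge2/3$. □

### 3.2 A Matching Upper Bound

The upper bound in Theorem 2 has two steps. We first approximate $\rho$ by a squared Euclidean distance. We then take a Gaussian projection and correct it to a Lipschitz function.

**Lemma 6.** *Consider an MDP of any finite size in which every transition distribution is supported on at most $n$ states. For each $k$ there is a map $\Phi$ from its states into Euclidean space such that $d_k(x,y)=\|\Phi x-\Phi y\|_2^2$ satisfies*

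$$d_k\le\rho_k\le B^k(d_k+1/n),\qquad B=O(\log^2n).$$

*Proof.* We construct a random labelling $h_k$ of the states and put $d_k(x,y)=\Pr[h_k(x)\ne h_k(y)]$. This is a pseudometric. It is also a squared Euclidean distance: send $x$ to the random indicator vector of its label, divided by $\sqrt2$.

Let $h_0$ be constant. Put $b=\lceil\log_2n\rceil$ and $\beta=\log(4n^2(b+1))$. Given the law of $h_k$, draw a sequence of independent copies. For $0\le\ell\le b$, let $\Pi_\ell$ partition the states according to the first $2^\ell$ labels. These partitions are nested.

For two transition distributions $P,Q$, let $T_\ell$ be the total variation distance between the distributions they induce on the cells of $\Pi_\ell$. Put $T(P,Q)=\mathbb E\sum_\ell2^{-\ell}T_\ell$. We claim that

$$\frac{T(P,Q)}{b+1}\le\mathfrak K(d_k)(P,Q)\le4\beta\,T(P,Q)+\frac\beta n. \tag{3}$$

The partition $\Pi_\ell$ separates $x$ and $y$ with probability at most $2^\ell d_k(x,y)$. Integrating against an optimal coupling gives the first inequality.

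For the second, a pair with $d_k>\beta2^{-\ell}$ shares a cell of $\Pi_\ell$ with probability at most $e^{-\beta}$. So with probability at least $1/2$ this happens for no $\ell$ and no pair among the at most $2n$ support points.

On that event, couple $P$ and $Q$ by matching as much mass as possible within cells of $\Pi_b$, then within cells of $\Pi_{b-1}$, and so on. This coupling puts mass $T_\ell$ on pairs separated by $\Pi_\ell$. A pair whose least separating index is $\ell$ has $d_k\le2\beta2^{-\ell}$, and a pair that is never separated has $d_k\le\beta/n$. Therefore

$$\mathfrak K(d_k)(P,Q)\le\beta/n+2\beta\sum_\ell2^{-\ell}T_\ell$$

with probability at least $1/2$. This proves (3).

To define $h_{k+1}$, choose $a\in A$ uniformly, and then choose one of the following rules, to be used at all states.

- With probability $1-c$, label $x$ by whether $r_a(x)$ exceeds a common uniform threshold in $[0,1]$.
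- For each $\ell$, with probability $c2^{-\ell}/(2b+2)$, label $x$ by a cell of $\Pi_\ell$ drawn from $P_a(x)$ by correlated sampling.
- With the remaining probability, use a constant label.

Write $\Delta_a=(1-c)|r_a(x)-r_a(y)|$ and $T^a=T(P_a(x),P_a(y))$. Then

$$\frac1{|A|}\sum_a\Big(\Delta_a+\frac{cT^a}{2b+2}\Big)\le d_{k+1}(x,y)\le\frac1{|A|}\sum_a\Big(\Delta_a+\frac{cT^a}{b+1}\Big).$$

By (3) and induction, the right side is at most $\rho_{k+1}(x,y)$. Likewise, with $B=8|A|\beta(b+1)$,

$$\rho_{k+1}(x,y)\le B^k\max_a\Big(\Delta_a+4\beta cT^a+\frac{\beta+1}n\Big)\le B^{k+1}\Big(d_{k+1}(x,y)+\frac1n\Big).\qquad\square$$

For constant $t$, the next lemma is a form of the structure theorem of Arora, Rao and Vazirani [18, 19]. We also need large $t$, so we prove it directly.

**Lemma 7.** *Let $(Z,\rho)$ be a pseudometric space with $|Z|\le e^m$, where $m\ge1$. Let $\Phi$ map $Z$ into Euclidean space with $\|\Phi x-\Phi y\|_2^2\le\rho(x,y)$, and let $\lambda>0$. There is a random 1-Lipschitz function $\varphi:Z\to\mathbb R$ such that, whenever $\|\Phi x-\Phi y\|_2\ge\lambda$ and $0<t\le\sqrt m$,*

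$$\Pr\Big[|\varphi(x)-\varphi(y)|\ge\frac{t\lambda^2}{64\sqrt m}\Big]\ge0.9\,\Pr[|\gamma|\ge t],$$

*where $\gamma$ is a standard normal variable.*

*Proof.* Let $g$ be a standard Gaussian vector and $L=32\sqrt m/\lambda$. Put

$$F(z)=\max_{w\in Z}\big(\langle g,\Phi w\rangle-L\rho(z,w)\big),\qquad\varphi=F/L .$$

By the triangle inequality, $\varphi$ is 1-Lipschitz.

Fix $x,y$, and let $u$ be the unit vector in the direction of $\Phi x-\Phi y$. Write $g=g'+\gamma u$, with $g'$ orthogonal to $u$ and independent of $\gamma$. Except with probability $2e^me^{-8m}<0.002$,

$$\langle g',\Phi w-\Phi z\rangle\le4\sqrt m\,\|\Phi w-\Phi z\|_2\quad\text{for all }w\in Z,\ z\in\{x,y\}.$$

Fix such a $g'$, and let $\gamma$ range over $I=[-4\sqrt m,4\sqrt m]$. Any maximizer $w_z$ in the definition of $F(z)$ does at least as well as $z$ itself. For $z\in\{x,y\}$ this gives

$$L\|\Phi w_z-\Phi z\|_2^2\le L\rho(z,w_z)\le\langle g,\Phi w_z-\Phi z\rangle\le8\sqrt m\,\|\Phi w_z-\Phi z\|_2 .$$

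Hence $\|\Phi w_z-\Phi z\|_2\le\lambda/4$.

The function $\gamma\mapsto F(x)-F(y)$ is continuous and piecewise linear. Its slope on $I$ is $\langle u,\Phi w_x-\Phi w_y\rangle\ge\lambda/2$. The points of $I$ at which its absolute value is below $t\lambda/2$ therefore form an interval of length at most $2t$. Such an interval has Gaussian measure at most $\Pr[|\gamma|<t]$.

So, conditionally on $g'$, the required inequality holds with probability at least

$$\Pr[|\gamma|\ge t]-\Pr[|\gamma|>4\sqrt m]\ge(1-e^{-9/2})\Pr[|\gamma|\ge t],$$

where we used $4\sqrt m\ge t+3$. □

*Proof (Theorem 2).* The lower bound is Proposition 1.

For the upper bound, take $Z$ from Lemma 1 with $\eta=n^{-2}$. Then $|Z|\le e^m$ for some $m$ with $n^2\le m=O(n^2\log n)$. Apply Lemma 6, with $k=H$, to the disjoint union of the MDPs underlying $Z$. Put $\lambda^2=\delta/(4B^H)$. The hypothesis on $\delta$ gives $\lambda^2=n^{-o(1)}$.

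Let $\rho(x,y)\ge\delta$, and let $x',y'\in Z$ be within $\eta$ of $x,y$. Then $\rho_H(x',y')\ge\delta-2\eta-c^H\ge\delta/2$, so

$$\|\Phi x'-\Phi y'\|_2^2\ge2\lambda^2-1/n\ge\lambda^2 .$$

Draw $N$ independent functions from Lemma 7, and turn them into expressions by Lemma 2. Their law does not depend on the MDP being examined.

Take $t=\kappa_0\sqrt{\log N}$, where $\kappa_0\le1$ is a small absolute constant. For $N$ above an absolute constant, the Gaussian tail gives $0.9\Pr[|\gamma|\ge t]\ge2/N$. For the remaining $N$, a small enough $\kappa_0$ gives $0.9\Pr[|\gamma|\ge t]\ge2/3$. In both cases, with probability at least $2/3$,

$$\hat\rho(x,y)\ge\frac{t\lambda^2}{64\sqrt m}-3\eta=n^{-1-o(1)}\sqrt{\log N}.$$

Since $\rho\le1$, the theorem follows. □

### 3.3 Smaller Thresholds

The restriction on $\delta$ in Theorem 2 comes from the factor $B^H$. A logarithmic loss can indeed be repeated along the horizon. We show this by iterating the quotients of the cube studied by Khot and Naor [20].

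**Proposition 2.** *For every $\zeta>0$ there is $\zeta'>0$ such that, for large $n$, $\delta=n^{-\zeta/\log\log n}$ and $N\le n^{\zeta'}$, we have $D(n,\delta,N)\ge n^{1+\zeta'}$.*

*Proof.* Let $h=2\lfloor(\log_2n)/8\rfloor$. Choose a subspace $\Gamma\subseteq\mathbb F_2^h$ of dimension $h/2$ with two properties: the all-ones vector has Hamming distance at least $h/10$ from $\Gamma$, and every nonzero vector of $\Gamma^\perp$ has weight at least $h/10$. A random subspace works, because a Hamming ball of radius $h/10$ has at most $2^{0.47h}$ points.

For a constant $\alpha\in(0,1/2]$ to be chosen, put $k=\lfloor\alpha\log n/\log h\rfloor$ and $p=\lfloor q/h^k\rfloor$. An *array* of level 0 is a $p\times q$ binary matrix, and an array of level $j+1$ is an $h$-tuple of arrays of level $j$. Write $\bar X$ for the complement of $X$. For $w\in\mathbb F_2^h$, let $X^w$ be obtained by complementing the components $X_i$ with $w_i=1$.

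Set $z_0=z$. For $X$ of level $j+1$, let $T(X)=[v_1,\dots,v_h]$, where $v_i$ has reward $i/h$ and moves surely to $z_j(X_i)$. Put

$$z_{j+1}(X)=[\,T(X^w):w\in\Gamma\,].$$

The marked states are $z_k(X)$ and $z_k(\bar X)$, for a uniform array $X$ of level $k$. For each subarray $Y$ of level $j$ we need only $z_j(Y)$ and $z_j(\bar Y)$. The number of states is therefore at most $6q+2ph^k+O(h^{k+1}2^{h/2})\le n$.

*The marked states are far apart.* With probability $1-o(1)$, (Z2) applies to $Y$ and $\bar Y$ for every subarray $Y$ of level 0. Then $\rho(z_0(Y),z_0(\bar Y))\ge d_0:=(1-c)/h$.

Suppose the corresponding bound $d_j\le d_0$ holds at level $j$, and let $Y$ have level $j+1$. For $w,w'\in\Gamma$, the arrays $Y^w$ and $\bar Y^{w'}$ have complementary components in at least $h/10$ positions. At each such position, the successor of $T(Y^w)$ has distance at least $cd_j$ from every successor of $T(\bar Y^{w'})$. So the bound holds at level $j+1$ with $d_{j+1}=c^3d_j/10$.

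Hence the marked states have distance at least $d_k=n^{-O(\alpha/\log\log n)}$. Choose $\alpha$ so that this is at least $\delta$.

*No expression separates them well.* Fix an expression $f$ and put $F(X)=f(z_k(X))$. This is a function of $m=h^kpq=\Theta(n^2)$ bits. By (Z1) and induction, changing one bit changes $F$ by at most $1/m$.

Replacing any subarray $Y$ by $Y^w$ with $w\in\Gamma$ leaves $F$ unchanged, since this operation only permutes successors and commutes with complementation. So if a Fourier–Walsh coefficient $\hat F(S)$ is nonzero, then in every subarray of positive level the parities of $S$ on the $h$ components form a vector of $\Gamma^\perp$. If $S$ has odd size in a subarray, it therefore has odd size in at least $h/10$ of its components. Thus $|S|\ge(h/10)^k$ whenever $|S|$ is odd and $\hat F(S)\ne0$.

Write $X^{(i)}$ for $X$ with bit $i$ changed. Then

$$\mathbb E(F(X)-F(\bar X))^2=4\sum_{|S|\text{ odd}}\hat F(S)^2\le\Big(\frac{10}h\Big)^k\sum_{i=1}^m\mathbb E(F(X)-F(X^{(i)}))^2\le\frac{(10/h)^k}m .$$

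The last quantity is $n^{-2-\alpha+o(1)}$. If $N\le n^{\alpha/4}$, Markov's inequality gives $\hat\rho\le n^{-1-3\alpha/8+o(1)}$ with probability at least $3/4$. Lemma 3 completes the proof, with $\zeta'=\alpha/4$. □

## 4 Estimating Bisimulation with Small Expressions

The expressions used for Theorem 2 are far too large to evaluate. We now account for their size. The *cost* of a tuple of expressions is the number of its distinct subexpressions of the form $\langle a\rangle g$. Evaluating each of these takes one multiplication of a vector by a transition matrix.

**Theorem 4.** *Let $\delta\in(0,1]$ have horizon $H$.*

1. *If $H\le n$, there is a sampler with $O(H\log^2n)$ expressions and cost $O(H^2\log^2n)$ that has the following property. On every MDP with at most $n$ states, with probability at least $2/3$, all pairs with $\rho(x,y)\ge\delta$ simultaneously satisfy*
$$\hat\rho(x,y)\ge\frac{\rho(x,y)}{2R^H},\qquad R=\sqrt n\,(H\log n)^{O(1)}.$$
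*If the MDP has $E$ nonzero transition probabilities, the sample can be evaluated at all states in $E\,(H\log n)^{O(1)}$ arithmetic operations.*
2. *Suppose $H/\log^*n\to\infty$ and $H=n^{o(1)}$. Every sampler whose cost is always at most $W=\exp(n^{o(1)})$ has factor at least $n^{(1/2-o(1))H}$ at $(n,\delta)$.*

The sampler uses one kind of random connective. For $u\in[0,1]^m$, $z\in\mathbb Z^m$ and $\ell\ge0$, put

$$p_{\ell,z}(u)=\Pr_\theta\big[\lfloor2^\ell u+\theta\mathbf 1\rfloor=z\big],$$

where $\theta$ is uniform in $[0,1)$ and $\mathbf 1$ is the all-ones vector. These are the hat functions of Kuhn's triangulation [22]. Each coordinate jumps at most once as $\theta$ increases, so for given $\ell$ and $u$ at most $m+1$ of them are nonzero.

Choose $\ell$ uniformly in $\{0,\dots,b\}$, choose independent uniform signs $\sigma_z$, and set

$$G(u)=\frac12+\frac{2^{-\ell}}{2m}\sum_z\sigma_z\,p_{\ell,z}(u). \tag{4}$$

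With a common $\theta$, two points $u,v$ are rounded differently with probability at most $m2^\ell\|u-v\|_\infty$. Hence $G$ is a connective.

**Lemma 8.** *Let $P,Q$ be distributions on a common set of at most $n$ points of $[0,1]^m$, with Kantorovich distance $w$ for the maximum norm. Put $R=4m(b+1)\sqrt{n(m+1)}$. Then*

$$\Pr\Big[P(G)-Q(G)\ge\frac{w-2^{1-b}}R\Big]\ge\frac3{32(b+1)} .$$

*Proof.* Let $f$ be 1-Lipschitz on the cube, with $f(0)=0$ and $P(f)-Q(f)=w$. Put $f_\ell=\sum_zf(2^{-\ell}z)\,p_{\ell,z}$ and $f_{-1}=0$. Then $|f-f_b|\le2^{-b}$.

Let $e$ be a uniform bit, so that $(\theta+e)/2$ is uniform in $[0,1)$. If $z=\lfloor2^\ell u+\theta\mathbf 1\rfloor$, then

$$\Big\lfloor2^{\ell-1}u+\frac{\theta+e}2\mathbf 1\Big\rfloor=\Big\lfloor\frac{z+e\mathbf 1}2\Big\rfloor .$$

Twice the right side is within distance 1 of $z$ in the maximum norm. So $f_\ell-f_{\ell-1}$ is a linear combination of the $p_{\ell,z}$ with coefficients of absolute value at most $2^{-\ell}$. This also holds for $\ell=0$, since $|f|\le1$.

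Writing $\alpha_{\ell,z}=P(p_{\ell,z})-Q(p_{\ell,z})$ and telescoping, we obtain

$$w-2^{1-b}\le\sum_{\ell=0}^b2^{-\ell}\|\alpha_\ell\|_1 .$$

With probability at least $1/(b+1)$, the index $\ell$ chosen in (4) gives a largest term of this sum. The vector $\alpha_\ell$ has at most $n(m+1)$ nonzero entries, so $\|\alpha_\ell\|_2\ge\|\alpha_\ell\|_1/\sqrt{n(m+1)}$. The bound for random signs completes the proof. □

*Proof (Theorem 4, part 1).* Put

$$b=\lceil7H\log_2n\rceil,\qquad m=\lceil11|A|(b+1)\log(3n^2H)\rceil,$$

and let $R$ be as in Lemma 8. Let $\phi_0$ be the tuple of $m$ zero expressions. Given $\phi_k$, define

$$\phi_{k+1,i}=\langle a_i\rangle G_i(\phi_k),\qquad1\le i\le m,$$

using fresh independent uniform actions $a_i$ and connectives $G_i$ drawn from (4). The sample is $\phi_H$, and its cost is at most $mH$.

We show that, with probability at least $2/3$, for all $k\le H$ and all $x,y$,

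$$\|\phi_k(x)-\phi_k(y)\|_\infty\ge R^{-k}\rho_k(x,y)-2^{1-b}. \tag{5}$$

This is trivial for $k=0$. Condition on a $\phi_k$ satisfying (5), and fix $x,y$. Let $a$ attain the maximum defining $\rho_{k+1}(x,y)$, and order the pair so that $r_a(x)\ge r_a(y)$. By (5), the images of $P_a(x)$ and $P_a(y)$ under $\phi_k$ have Kantorovich distance at least $R^{-k}\mathfrak K(\rho_k)(P_a(x),P_a(y))-2^{1-b}$.

By Lemma 8, each index $i$ independently has probability at least $3/(32|A|(b+1))$ of satisfying

$$\begin{aligned}\phi_{k+1,i}(x)-\phi_{k+1,i}(y)&\ge(1-c)(r_a(x)-r_a(y))+\frac cR\Big(R^{-k}\mathfrak K(\rho_k)(P_a(x),P_a(y))-2^{2-b}\Big)\\&\ge R^{-k-1}\rho_{k+1}(x,y)-2^{1-b}.\end{aligned}$$

All $m$ indices fail with probability at most $1/(3n^2H)$. Summing over pairs and levels proves (5).

For large $n$ we have $R\le n^5$ and $\delta\ge n^{-H}$, so $2^{1-b}\le R^{-H}\delta/4$. Also $\rho_H\ge\rho-\delta/4$. The stated guarantee now follows from (5) with $k=H$.

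To evaluate (4) at a point, sort the fractional parts of $2^\ell u$ and list the at most $m+1$ relevant vertices. Each sign is drawn when first needed and then stored, which does not change the law of $G$. Together with the $mH$ multiplications by transition matrices, this gives the running time. □

*Proof (Theorem 4, part 2).* Let $k$ be the largest integer with $c^{k+\log^*n}/1020\ge\delta$. Then $k=(1-o(1))H$. Put

$$p=\Big\lfloor\frac n{4k(k+3)}\Big\rfloor=n^{1-o(1)},\qquad q=4kp .$$

Let $U_0$ be the set of $q$ states given by Lemma 4. Given $U_j$, divide it into $p$ blocks of size $4k$. Form each of the $q$ states of $U_{j+1}$ independently as $[L]$, where $L$ contains one uniformly chosen state from each block. The layers up to $U_k$ use at most $(k+3)q\le n$ states. Mark two states of $U_k$.

Two lists in the same layer agree in more than a fraction $1/(2k)$ of the blocks with probability at most $2\exp(-p/(8k^2))$. So with probability $1-o(1)$ this happens for no pair. By (2), the marked states then have distance at least

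$$c^k\Big(1-\frac1{2k}\Big)^k\frac s{510}\ge\delta .$$

Now fix a tuple of cost at most $W$. Let $\omega_j$ be the largest oscillation on $U_j$ of any of its subexpressions, so $\omega_0\le1$.

Condition on the layers up to $U_j$. At a state of $U_{j+1}$, a subexpression $\langle a\rangle g$ equals $c$ times an average of $p$ independent terms, each confined to an interval of length $\omega_j$. Its mean is the same at all states of $U_{j+1}$. With $\Lambda=\log(8nW)$, it deviates from that mean by more than $\omega_j\sqrt{\Lambda/(2p)}$ with probability at most $1/(4nW)$.

With probability at least $3/4$, no such deviation occurs at any state for any modal subexpression. Connectives do not increase the largest oscillation of their arguments, so then $\omega_{j+1}\le\omega_j\sqrt{2\Lambda/p}$ for all $j$. Hence

$$\hat\rho\le(2\Lambda/p)^{k/2}=n^{-(1/2-o(1))H}.$$

Since $\delta\ge c^H=n^{-o(H)}$, Lemma 3 gives the result. □

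*Remark 1.* The expressions in $\phi_H$ share their lower layers. Independent samples, as in [1], are obtained by keeping one expression from each of $O(H\log n)$ independent runs. The proof above gives the same factor for each fixed pair of states.

## 5 Conclusions

We have determined how well model-independent sampling of functional expressions can estimate the bisimulation metric, in the ranges stated in Theorems 2–4. Accurate estimates require a number of samples exponential in the number of transition probabilities. At the thresholds of Theorem 2, two samples already give a factor $n^{1+o(1)}$, but the expressions are very large. Small expressions can be evaluated in almost linear time, and in the worst case they lose a factor $n^{1/2+o(1)}$ at each step of the horizon.

### 5.1 Related Work

The estimator (1), its consistency, and the question of its sample complexity come from [1], which builds on the logical characterizations in [3, 4]. Lemma 2 is the usual lattice argument from those papers. We know of no earlier upper or lower bound on the number of sampled expressions.

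Our lower bounds concern this estimator and say nothing against other algorithms. With the model in hand, the metric can be computed in polynomial time, for Markov chains [7] and for discounted MDPs [8]. Witnessing formulas can also be constructed from the model, for Markov chains [11] and for threshold-based distances [12]. Other Monte Carlo methods sample transitions rather than expressions [6, 9], or replace the metric by a cheaper one [10]. The closest work in spirit to Theorem 4 is that of Davidson and Dym [23], who study how well randomly parametrized networks separate multisets and graphs, and how this deteriorates with depth.

Several of our tools come from metric geometry.

- Proposition 1 is an instance of the small observable diameter of the cube, in the sense of Gromov [24].
- The slicing by $u+v$ in Theorem 3 is Minty's parametrization of monotone sets [21].
- A single step of Lemma 6 follows the embeddings of the earth mover distance by Charikar [15], Indyk and Thaper [16], and Andoni, Indyk and Krauthgamer [17].
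- For constant $t$, Lemma 7 is essentially due to [18, 19]. Its proof here uses the classical Lipschitz envelope, and we claim no priority for that way of arguing.
- One level of the construction in Proposition 2 is that of [20].

### 5.2 Future Work

Proposition 2 shows that the exponent in Theorem 2 changes at smaller thresholds, and we do not know its value there. For $n^{-6}<\epsilon\le\delta_n$, the two bounds on $\log N(n,\epsilon)$ differ by a factor of order $\log(1/\epsilon)$. The optimal trade-off for samplers of cost $\exp(n^{\Omega(1)})$ is also open.

None of our lower bounds applies to a sampler that chooses new expressions after seeing the values of earlier ones. An accurate and efficient version of the method in [1] must use the model in some such way. It would be useful to know how few multiplications by the transition matrices it then needs.
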